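\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{#1:}\ }{\qed\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Short Proofs in Optimal Liquidation with General Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu\'eant and Lehalle solved the problem of a CARA trader who liquidates a position with limit orders of size $\Delta$. They also showed that, for intensities $\Lambda/\Delta$, the reduced value function converges as $\Delta\to0$ to the solution of an Almgren--Chriss equation. We give short, self-contained proofs of both results. Under the original hypotheses, we obtain the verification theorem with no comparison principle and a single integrability estimate. We deduce the limit theorem from one inequality between two order sizes, which gives uniform convergence, continuity of the limit and uniqueness together. This second proof requires only a continuous terminal penalty and a positive nonincreasing $\Lambda$ with $\delta\Lambda(\delta)\to0$ as $\delta\to+\infty$.
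\end{abstract}

\section{Introduction}

Two kinds of models are commonly used for the sale of a large position. In the first, which goes back to Almgren and Chriss \cite{AC}, the trader chooses a selling rate and balances execution costs against price risk. In the second, related to market making \cite{AS} and to the dynamic pricing of inventories \cite{GvR}, the trader chooses a price and is executed at random times, with an intensity that depends on this price.

Within the second family, Bayraktar and Ludkovski \cite{BL} studied a risk-neutral seller and the associated fluid limit. Gu\'eant, Lehalle and Fernandez-Tapia \cite{GLFT} studied a risk-averse seller facing an exponential intensity. Gu\'eant and Lehalle \cite{GL} combined risk aversion with general intensities, and their article rests on two theorems. Theorem 3.1 of \cite{GL}, which they call their main result, identifies the value function and the optimal quotes. Theorem 5.1 of \cite{GL}, whose proof is by far the longest, connects the two families of models by letting the order size $\Delta$ tend to $0$.

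The first theorem has many relatives, for market making \cite{G}, for control on graphs \cite{GM}, for nonsmooth intensities with regime switching \cite{CZ}, and for exponential intensities with signals \cite{Yu}. In \cite{GL,G,GM}, a comparison principle is proved in order to solve a system of ODEs globally, and a verification argument follows. In \cite{GL} the latter involves three moment bounds, based on the running minimum of the price.

For the second theorem we know of no proof other than the original one. It follows the method of half-relaxed limits of Barles and Souganidis \cite{BS}, and its main difficulty lies at zero inventory. There, the boundary condition is first obtained for the lower limit only. To make up for this, the authors analyze the ODE of the last remaining order, separately for each sign of the drift. They then prove a comparison principle through two different doublings of variables.

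In this paper we prove both theorems again, using no result from \cite{GL}. For the first one, the triangular form of the system makes the comparison principle unnecessary, and domination by an exponential martingale replaces the moment bounds. The larger gain concerns the second theorem, and it comes from two observations. First, let $\theta_\Delta$ be the reduced value function and $b$ the corresponding value of never trading. Then, uniformly in $\Delta$,
\[
b(t,q)\le\theta_\Delta(t,q)\le b(t,q)+\eps+K_\eps\min(T-t,q).
\]
Thus trading brings little when little time or little inventory is left. These bounds come from explicit barriers, and they remove the difficulty at $q=0$. Second, one doubling of variables compares any two small order sizes $\Delta,\Delta'\ge0$. For positive sizes it shows that the family $(\theta_\Delta)$ is Cauchy, with a continuous limit. For $\Delta=\Delta'=0$ it is the uniqueness theorem. No half-relaxed limit is formed, and no theorem on viscosity solutions is invoked.

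The tools themselves are classical. Doubling variables between a monotone scheme and its limit equation is due to Crandall and Lions \cite{CL}. Constructing a solution by comparing two step sizes is the idea of Crandall and Liggett \cite{CLig}. Barriers are a standard way to handle Dirichlet data, also for schemes (see \cite{PRR}). From \cite{GL} we keep the change of unknown, the induction on the inventory and the use of Dini's theorem. Our contribution is the choice of barriers and penalization that reduces the proof to a few computations.

Section 2 recalls the model. Section 3 solves the control problem for a fixed order size. Section 4 treats the limit $\Delta\to0$.

\section{The liquidation model}

\subsection{Setting and hypotheses}

We work on a filtered probability space satisfying the usual conditions and carrying a Brownian motion $W$. A trader holds $q_0>0$ shares and sells them in lots of size $\Delta$, where $q_0/\Delta$ is an integer. A strategy on $[t,T]$ is a predictable process $\delta$ bounded from below by a constant, and $\mathcal A(t)$ denotes the set of strategies. The reference price, the inventory and the cash start from $(s,q,x)\in\R\times\Delta\mathbb N\times\R$ at time $t$ and follow
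\[
dS_\tau=\mu\,d\tau+\sigma\,dW_\tau,\qquad dq_\tau=-\Delta\,dN_\tau,\qquad dX_\tau=\Delta(S_\tau+\delta_\tau)\,dN_\tau .
\]
Here $N$ is a point process with intensity $\lambda_\tau=\Lambda_\Delta(\delta_\tau)1_{q_{\tau-}>0}$. As in \cite{GL}, the controlled process $N$ is given as part of the model. The hypothesis of \cite{GL} on the intensity function is
\begin{equation}\tag{A}\label{A}
\Lambda_\Delta\in C^2(\R)\text{ is strictly decreasing},\qquad \lim_{\delta\to+\infty}\Lambda_\Delta(\delta)=0,\qquad \Lambda_\Delta\Lambda_\Delta''\le2(\Lambda_\Delta')^2 .
\end{equation}
In particular $\Lambda_\Delta>0$. For a risk aversion $\gamma>0$ and a terminal penalty per share $\ell:\R_+\to\R$, the value function is
\[
V_\Delta(t,x,q,s)=\sup_{\delta\in\mathcal A(t)}\E\Big[-\exp\Big(-\gamma\big(X_T+q_T(S_T-\ell(q_T))\big)\Big)\Big].
\]
The penalty is positive and increasing in \cite{GL}, but we shall not need this.

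\subsection{Reduction to ordinary differential equations}

For $\delta\in\R$ and $q\ge\Delta$, let
\[
\mathcal L^\delta u=\partial_tu+\mu\,\partial_su+\tfrac12\sigma^2\partial^2_{ss}u+\Lambda_\Delta(\delta)\big[u(t,x+\Delta(s+\delta),q-\Delta,s)-u(t,x,q,s)\big].
\]
The Hamilton--Jacobi--Bellman equation of the problem reads
\begin{equation}\tag{HJB}\label{HJB}
\sup_\delta\mathcal L^\delta u=0\ \text{ for } q\ge\Delta,\qquad u=-e^{-\gamma(x+q(s-\ell(q)))}\ \text{ if } t=T\text{ or }q=0 .
\end{equation}
We use the following notation throughout:
\[
f(q)=\mu q-\tfrac12\gamma\sigma^2q^2,\qquad b(t,q)=-q\ell(q)+(T-t)f(q),
\]
\[
D_\Delta\phi(t,q)=\frac{\phi(t,q)-\phi(t,q-\Delta)}{\Delta},
\]
\[
L_\Delta(p,\delta)=\Lambda_\Delta(\delta)\big(1-e^{-\gamma\Delta(\delta-p)}\big),\qquad H_\Delta(p)=\sup_\delta L_\Delta(p,\delta).
\]
A trader who keeps all $q$ shares until $T$ has certainty equivalent $x+qs+b(t,q)$.

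For $u_\Delta=-\exp(-\gamma(x+qs+\theta_\Delta(t,q)))$, direct substitution gives
\begin{equation}\label{gen}
\mathcal L^\delta u_\Delta=|u_\Delta|\,\big(\gamma\,\partial_t\theta_\Delta+\gamma f(q)+L_\Delta(D_\Delta\theta_\Delta,\delta)\big).
\end{equation}
Hence $u_\Delta$ solves \eqref{HJB} if and only if $\theta_\Delta$ solves
\begin{equation}\tag{HJ$_\Delta$}\label{HJ}
\gamma\,\partial_t\theta_\Delta+\gamma f(q)+H_\Delta(D_\Delta\theta_\Delta)=0\ \text{ for }q\ge\Delta,\qquad \theta_\Delta=b\ \text{ if }t=T\text{ or }q=0 .
\end{equation}

\section{Solution for a fixed order size}

\subsection{The Hamiltonian and the system \eqref{HJ}}

We begin with the maximization that defines $H_\Delta$. The last condition in \eqref{A} means that $1/\Lambda_\Delta$ is convex, a condition on demand that is familiar in price theory \cite{CN}.

\begin{Lemma}\label{quote}
Assume \eqref{A}. For each $p\in\R$, the function $L_\Delta(p,\cdot)$ has a unique maximizer $\tilde\delta^*_\Delta(p)$. It depends continuously on $p$, and it is the only solution $\delta$ of
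\begin{equation}\label{foc}
\delta-\frac1{\gamma\Delta}\log\Big(1-\gamma\Delta\frac{\Lambda_\Delta(\delta)}{\Lambda'_\Delta(\delta)}\Big)=p .
\end{equation}
\end{Lemma}

\begin{pf}
Let $a=\gamma\Delta$ and $m=1/\Lambda_\Delta$. The function $m$ is convex and strictly increasing on $\R$, so $m'>0$. The function $L_\Delta(p,\cdot)$ is positive exactly on $(p,+\infty)$ and tends to $0$ at $+\infty$, so it has a maximizer. Its critical points are the solutions of $e^{a(\delta-p)}=1+a\,m(\delta)/m'(\delta)$, which is \eqref{foc}.

Let $\delta_0$ be a critical point. Then $\delta_0>p$, so $c=L_\Delta(p,\delta_0)>0$. The function
\[
\delta\mapsto m(\delta)\big(L_\Delta(p,\delta)-c\big)=1-e^{-a(\delta-p)}-c\,m(\delta)
\]
is strictly concave and vanishes at $\delta_0$ together with its derivative. It is therefore negative elsewhere, and $\delta_0$ is the unique maximizer. Thus the left-hand side of \eqref{foc} is a continuous bijection of $\R$, and its inverse $\tilde\delta^*_\Delta$ is continuous.
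\end{pf}

Solving the system requires much less than \eqref{A}.

\begin{Proposition}\label{exist}
Let $\Lambda_\Delta$ be positive and nonincreasing. Then $H_\Delta$ is positive, nonincreasing and locally Lipschitz, and \eqref{HJ} has a unique solution on $[0,T]\times\Delta\mathbb N$ that is $C^1$ in time.
\end{Proposition}

\begin{pf}
Only $\delta>p$ matters in the supremum, so $0<H_\Delta(p)\le\Lambda_\Delta(p)$. As a function of $e^{\gamma\Delta p}\in(0,\infty)$, $H_\Delta$ is a finite supremum of decreasing affine functions. It is therefore nonincreasing and, by convexity in that variable, locally Lipschitz.

We argue by induction on $q$, starting from $\theta_\Delta(\cdot,0)=0$. Once $\theta_\Delta(\cdot,q-\Delta)$ is known, $y=\theta_\Delta(\cdot,q)$ must solve the scalar equation
\[
-y'(t)=f(q)+\frac1\gamma H_\Delta\Big(\frac{y(t)-\theta_\Delta(t,q-\Delta)}\Delta\Big),\qquad y(T)=b(T,q).
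\]
This equation has a unique maximal solution. Since $H_\Delta>0$, we have $y\ge b(\cdot,q)$. The argument of $H_\Delta$ is then bounded from below, so $y'$ is bounded and $y$ exists on all of $[0,T]$.
\end{pf}

\subsection{Verification}

\begin{Theorem}[Value function and optimal quotes; Theorem 3.1 of \cite{GL}]\label{verif}
Assume \eqref{A}, and let $\theta_\Delta$ solve \eqref{HJ}. Then $u_\Delta=-\exp(-\gamma(x+qs+\theta_\Delta(t,q)))$ solves \eqref{HJB} and equals $V_\Delta$. The feedback
\begin{equation}\label{fb}
\delta_\tau=\tilde\delta^*_\Delta\big(D_\Delta\theta_\Delta(\tau,q_{\tau-})\big)\qquad\text{on }\{q_{\tau-}>0\}
\end{equation}
is admissible, and a strategy is optimal if and only if it satisfies \eqref{fb} $d\tau\otimes d\mathbb P$-almost everywhere.
\end{Theorem}

\begin{pf}
By \eqref{gen}, $u_\Delta$ solves \eqref{HJB}. Fix $(t,x,q,s)$ and $\delta\in\mathcal A(t)$, and put $Z_\tau=-u_\Delta(\tau,X_\tau,q_\tau,S_\tau)>0$. On $\{q_{\tau-}>0\}$, let
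\[
p_\tau=D_\Delta\theta_\Delta(\tau,q_{\tau-}),\qquad g_\tau=H_\Delta(p_\tau)-L_\Delta(p_\tau,\delta_\tau)\ge0,
\]
and let $p_\tau=g_\tau=0$ elsewhere. It\^o's formula, \eqref{gen} and \eqref{HJ} give
\[
dZ_\tau=Z_{\tau-}\Big(g_\tau\,d\tau-\gamma\sigma q_{\tau-}\,dW_\tau+\big(e^{-\gamma\Delta(\delta_\tau-p_\tau)}-1\big)(dN_\tau-\lambda_\tau d\tau)\Big).
\]
The integrands are locally bounded, so $Z_\tau-\int_t^\tau Z_rg_r\,dr$ is a local martingale.

Integration by parts gives
\[
X_\tau+q_\tau S_\tau=x+qs+\int_t^\tau q_{r-}\,dS_r+\Delta\int_t^\tau\delta_r\,dN_r .
\]
The last term is bounded from below, because $\delta$ is and $N$ jumps at most $q/\Delta$ times. The processes $q_\tau$ and $\theta_\Delta(\tau,q_\tau)$ are bounded. Hence, for some constant $C$,
\[
0<Z_\tau\le C\exp\Big(-\gamma\sigma\int_t^\tau q_{r-}\,dW_r-\tfrac12\gamma^2\sigma^2\int_t^\tau q_r^2\,dr\Big).
\]
The right-hand side is a martingale on $[t,T]$, by Novikov's criterion with a bounded integrand. The values of $Z$ at stopping times in $[t,T]$ are therefore uniformly integrable. We take expectations along a localizing sequence and use monotone convergence for the time integral:
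\[
\E[-Z_T]=u_\Delta(t,x,q,s)-\E\int_t^TZ_rg_r\,dr .
\]
The left-hand side is the expected utility of $\delta$. It is at most $u_\Delta(t,x,q,s)$, with equality exactly when $g=0$ almost everywhere. By Lemma \ref{quote}, this condition is \eqref{fb}. Finally, $\tilde\delta^*_\Delta$ is continuous and $p_\tau$ is bounded. So the feedback \eqref{fb}, extended by $0$ once the inventory is empty, is predictable and bounded, hence admissible.
\end{pf}

\section{The limit of small orders}

From now on $\Lambda_\Delta=\Lambda/\Delta$ for a fixed function $\Lambda$, and positive order sizes are always of the form $q_0/n$. Let
\[
R=[0,T]\times[0,q_0],\qquad \Gamma=\{(t,q)\in R:\ t=T\text{ or }q=0\},\qquad H(p)=\gamma\sup_\delta\Lambda(\delta)(\delta-p).
\]
The limit equation is
\begin{equation}\tag{HJ$_0$}\label{HJ0}
-\gamma\,\partial_t\theta-\gamma\mu q+\tfrac12\gamma^2\sigma^2q^2-H(\partial_q\theta)=0\ \text{ on }R\setminus\Gamma,\qquad \theta=b\ \text{ on }\Gamma .
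\end{equation}
The condition on $\Gamma$ says that $\theta(t,0)=0$ and $\theta(T,q)=-q\ell(q)$.

\begin{Theorem}[Small orders; contains Theorem 5.1 of \cite{GL}]\label{limit}
Assume that:
\begin{itemize}
\item $\Lambda$ is positive and nonincreasing, and $\lim_{\delta\to+\infty}\delta\Lambda(\delta)=0$;
\item $\ell$ is continuous.
\end{itemize}
Then $\theta^c_\Delta(t,q)=\theta_\Delta(t,\Delta\lceil q/\Delta\rceil)$ converges uniformly on $R$, as $\Delta\to0$, to a continuous function $\theta$. This function equals $b$ at every point of $\Gamma$, and it is the unique viscosity solution of \eqref{HJ0}.
\end{Theorem}

In \cite{GL}, $\Lambda$ is also required to be $C^2$ and strictly decreasing, with $\Lambda\Lambda''<2(\Lambda')^2$. In this section we assume only the hypotheses of Theorem \ref{limit}.

\subsection{One notion of solution for all order sizes}

We regard \eqref{HJ0} as the case $\Delta=0$ of \eqref{HJ}. Set $H_0=H$, $D_0=\partial_q$ and $R_0=R$. For $\Delta>0$, set $R_\Delta=[0,T]\times\{0,\Delta,\dots,q_0\}$. For $\Delta\ge0$ and $\phi\in C^1(\R^2)$, let
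\[
h_\Delta=H_\Delta/\gamma,\qquad F_\Delta[\phi]=-\partial_t\phi-f(q)-h_\Delta(D_\Delta\phi).
\]
Points of $R$ are written $z=(t,q)$ and $z'=(t',q')$.

\begin{Lemma}\label{ham}
The functions $h_\Delta$, $\Delta\ge0$, are continuous and nonincreasing, and $0<h_\Delta\le h_0$. Moreover $h_0(p)\to0$ as $p\to+\infty$, and $h_\Delta\to h_0$ locally uniformly as $\Delta\to0$.
\end{Lemma}

\begin{pf}
For every $\Delta\ge0$,
\[
h_\Delta(p)=\sup_{\delta\ge p}\Lambda(\delta)\int_0^{\delta-p}e^{-\gamma\Delta y}\,dy .
\]
The hypotheses on $\Lambda$ show that $h_0$ is finite, and that $h_0(p)\le\sup_{\delta\ge p}\delta\Lambda(\delta)\to0$ as $p\to+\infty$. As a supremum of decreasing affine functions, $h_0$ is nonincreasing and convex, hence continuous. The case $\Delta>0$ is covered by Proposition \ref{exist}. As $\Delta\downarrow0$, the integral increases to $\delta-p$. Since suprema commute, $h_\Delta\uparrow h_0$, and Dini's theorem applies.
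\end{pf}

\begin{Definition}
Let $\Delta\ge0$. An upper semicontinuous function $v:R_\Delta\to\R$ is a $\Delta$-subsolution if, whenever $\phi\in C^1(\R^2)$ and $v-\phi$ attains its maximum over $R_\Delta$ at $z$,
\[
F_\Delta[\phi](z)\le0\qquad\text{or}\qquad\big(z\in\Gamma\text{ and }v(z)\le b(z)\big).
\]
A $\Delta$-supersolution is defined in the same way, with lower semicontinuity, minima and reversed inequalities.
\end{Definition}

For $\Delta=0$ these are the viscosity sub- and supersolutions used in \cite{GL}, with the boundary condition in the relaxed sense. Using global extrema changes nothing: adding $\pm M|\cdot-z|^2$ to $\phi$, with $M$ large, makes a local extremum global and strict without changing $F_0[\phi](z)$. As usual, a bounded function is a viscosity solution if its upper and lower semicontinuous envelopes are a subsolution and a supersolution, respectively. Uniqueness will be proved in this class.

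For $\Delta>0$, \emph{the function $\theta_\Delta$ is both a $\Delta$-subsolution and a $\Delta$-supersolution.} Indeed, it equals $b$ on $\Gamma$. At a maximum point $z\notin\Gamma$ of $\theta_\Delta-\phi$, we have $\partial_t\theta_\Delta\le\partial_t\phi$ and $D_\Delta\theta_\Delta\ge D_\Delta\phi$. Since $h_\Delta$ is nonincreasing, \eqref{HJ} gives $F_\Delta[\phi](z)\le0$. At a minimum point all these inequalities are reversed.

\subsection{Barriers and comparison of two order sizes}

The next lemma controls both parts of $\Gamma$. Its first upper barrier is close to the test function used for $t=T$ in \cite{GL}. The second one settles the boundary $q=0$.

\begin{Lemma}[Barriers]\label{barrier}
For every $\eps>0$ there is $K>0$ such that, for all $\Delta\ge0$, every $\Delta$-supersolution $w$ and every $\Delta$-subsolution $v$ satisfy
\[
w\ge b\qquad\text{and}\qquad v\le b+\eps+K\min(T-t,q)\qquad\text{on }R_\Delta .
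\]
\end{Lemma}

\begin{pf}
Let $\eta>0$. Choose a polynomial $P$ with $|P(q)+q\ell(q)|\le\eta$ on $[0,q_0]$, and let $\beta(t,q)=P(q)+(T-t)f(q)$. Then $|\beta-b|\le\eta$ on $R$ and $-\partial_t\beta=f$. Also $D_\Delta\beta\ge-A$ on $R_\Delta$ for all $\Delta$, where $A$ is the maximum of $|\partial_q\beta|$ on $[0,T]\times[-q_0,q_0]$.

We have $F_\Delta[\beta]=-h_\Delta(D_\Delta\beta)<0$ on all of $R_\Delta$. At a minimum point of $w-\beta$, the definition therefore forces $w\ge b\ge\beta-\eta$. Hence $w\ge\beta-\eta\ge b-2\eta$ everywhere. Since $\eta$ is arbitrary, $w\ge b$.

Next, using $h_0(+\infty)=0$, choose $K>h_0(-A)$ such that $h_0(K-A)<\eta$. Define
\[
\phi_1=\beta+K(T-t),\qquad \phi_2=\beta+\eta(T-t)+Kq .
\]
On all of $R_\Delta$,
\[
F_\Delta[\phi_1]\ge K-h_0(-A)>0,\qquad F_\Delta[\phi_2]\ge\eta-h_0(K-A)>0 .
\]
At a maximum point of $v-\phi_i$, the definition forces $v\le b\le\phi_i+\eta$. Hence, everywhere on $R_\Delta$,
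\[
v\le\min(\phi_1,\phi_2)+\eta\le b+(2+T)\eta+K\min(T-t,q).
\]
It remains to take $\eta=\eps/(2+T)$.
\end{pf}

We come to the inequality from which the theorem follows.

\begin{Proposition}[Comparison of two order sizes]\label{two}
For every $\eps>0$ there are $k>0$ and $\Delta_\eps>0$ with the following property. If $0\le\Delta,\Delta'\le\Delta_\eps$, if $v$ is a $\Delta$-subsolution and if $w$ is a $\Delta'$-supersolution, then
\[
v(z)-w(z')\le\Psi(z,z'):=(1+T-t)\big(2\eps+k|z-z'|^2\big)\qquad\text{on }R_\Delta\times R_{\Delta'} .
\]
\end{Proposition}

\begin{pf}
Take $K$ from Lemma \ref{barrier}, and choose $k$ such that
\begin{equation}\label{k}
|b(z)-b(z')|+|f(q)-f(q')|+K|z-z'|\le\eps+k|z-z'|^2\qquad\text{on }R\times R .
\end{equation}
This is possible because the left-hand side is continuous on a compact set and vanishes on the diagonal. Let $(z,z')$ maximize $v(z)-w(z')-\Psi(z,z')$ over $R_\Delta\times R_{\Delta'}$.

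If $z\in\Gamma$ or $z'\in\Gamma$, then $\min(T-t,q)\le|z-z'|$. Lemma \ref{barrier} and \eqref{k} give
\[
v(z)-w(z')\le b(z)-b(z')+\eps+K|z-z'|\le2\eps+k|z-z'|^2\le\Psi(z,z'),
\]
so the maximum is nonpositive, as claimed.

Otherwise, we test $v$ with $\Psi(\cdot,z')$ at $z$, and $w$ with $-\Psi(z,\cdot)$ at $z'$. With $c=k(1+T-t)$ and $p=2c(q-q')$, this gives
\begin{align*}
2\eps+k|z-z'|^2-2c(t-t')-f(q)-h_\Delta(p-c\Delta)&\le0,\\
-2c(t-t')-f(q')-h_{\Delta'}(p+c\Delta')&\ge0 .
\end{align*}
Subtracting and using \eqref{k}, we find
\[
\eps\le h_\Delta(p-c\Delta)-h_{\Delta'}(p+c\Delta').
\]
But $0<c\le k(1+T)$ and $|p|\le2k(1+T)q_0$. By Lemma \ref{ham}, the right-hand side tends to $0$ as $\Delta,\Delta'\to0$, uniformly for such $c$ and $p$. So there is $\Delta_\eps>0$, independent of $v$ and $w$, such that this second case cannot occur when $\Delta,\Delta'\le\Delta_\eps$.
\end{pf}

\subsection{Passage to the limit}

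\begin{pf}[Proof of Theorem \ref{limit}]

\emph{Step 1: convergence and continuity.} Let $0<\Delta,\Delta'\le\Delta_\eps$. Apply Proposition \ref{two} to $\theta_\Delta$ and $\theta_{\Delta'}$, in both orders. Rounding up to the grid moves a point by at most the order size, so for all $z,z'\in R$,
\[
|\theta^c_\Delta(z)-\theta^c_{\Delta'}(z')|\le(1+T)\Big(2\eps+k\big(|z-z'|+\Delta+\Delta'\big)^2\Big).
\]
Taking $z=z'$ gives $\limsup_{\Delta,\Delta'\to0}\|\theta^c_\Delta-\theta^c_{\Delta'}\|_\infty\le2(1+T)\eps$ for every $\eps$. Hence $\theta^c_\Delta$ has a uniform limit $\theta$. Letting $\Delta,\Delta'\to0$ in the same inequality gives
\[
|\theta(z)-\theta(z')|\le(1+T)\big(2\eps+k|z-z'|^2\big),
\]
where $\eps$ is arbitrary and $k$ does not depend on $z,z'$. So $\theta$ is continuous. Since $\theta_\Delta=b$ on $\Gamma\cap R_\Delta$ and $b$ is continuous, $\theta=b$ on $\Gamma$.

\medskip
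\emph{Step 2: $\theta$ is a viscosity solution.} Let $\theta-\phi$ attain its maximum at $z\notin\Gamma$. We may assume that this maximum is strict. Let $z_\Delta$ maximize $\theta_\Delta-\phi$ over $R_\Delta$. By Step 1, every cluster point of $(z_\Delta)$ maximizes $\theta-\phi$ over $R$, so $z_\Delta\to z$. For small $\Delta$ we thus have $z_\Delta\notin\Gamma$, and hence $F_\Delta[\phi](z_\Delta)\le0$. Since $D_\Delta\phi(z_\Delta)\to\partial_q\phi(z)$, Lemma \ref{ham} gives $F_0[\phi](z)\le0$. Minima are treated in the same way.

\medskip
\emph{Step 3: uniqueness.} Take $\Delta=\Delta'=0$ and $z=z'$ in Proposition \ref{two}, and let $\eps\to0$. Every subsolution of \eqref{HJ0} lies below every supersolution. If $\vartheta$ is a viscosity solution, its upper and lower envelopes therefore satisfy $\vartheta^*\le\theta\le\vartheta_*$, and so $\vartheta=\theta$.
\end{pf}

We end with two remarks. First, as in \cite{GL}, the equation \eqref{HJ0} is imposed up to the sides $t=0$ and $q=q_0$. For a function $v\in C(R)$, it is enough to impose it in the open rectangle. Indeed, let $v-\phi$ have a strict maximum at $z\notin\Gamma$, and let $\phi_\eta=\phi+\eta/t+\eta/(q_0-q)$. As $\eta\downarrow0$, the maximum points $z_\eta$ of $v-\phi_\eta$ tend to $z$, and they are eventually interior. Since $h_0$ is nonincreasing, $F_0[\phi](z_\eta)\le F_0[\phi_\eta](z_\eta)\le0$, and we let $\eta\to0$. Supersolutions are symmetric. So $\theta$ is also the only continuous function that equals $b$ on $\Gamma$ and is a viscosity solution in the interior of $R$.

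Second, replacing $\Lambda(\delta)$ by $\Lambda(\max(\delta,\delta^{\min}))$ has the same effect on $H_\Delta$ and $H$ as restricting the suprema to $\delta\ge\delta^{\min}$. The new function still satisfies the hypotheses of Theorem \ref{limit}. The theorem therefore also applies to the system with constrained quotes of \cite[Section 3.3]{GL}.

\section*{Conclusion}

We have proved the verification theorem of Gu\'eant and Lehalle under its original hypotheses, and their limit theorem under weaker ones. The value $b$ of never trading plays a part in both proofs. For a fixed order size, it is the lower bound that prevents the ODEs from blowing up. For small orders, it carries the boundary data and provides the barriers. Once these barriers are available, one comparison between two order sizes gives the existence, the continuity and the uniqueness of the limit.

\end{document}
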